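\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\opt}{\mathsf{opt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof for Differentially-Private Sublinear-Time Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private clustering algorithm can be sped up by running it on a random sample of the data. Blocki, Grigorescu and Mukherjee (ISIT, 2021) showed that this preserves the approximation ratio for $k$-median and $k$-means, in metric and in Euclidean spaces, up to a small additive error. We prove all four cases by one short argument that uses only convexity and Markov's inequality. Instead of showing that costs on the sample are close to costs on the data, we add two linear inequalities in which the sample costs cancel. The argument also divides the additive error of the private algorithm by the sample size, and corrects the dependence of the sample size on the approximation ratio.
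\end{abstract}

\section{Introduction}

Large collections of personal records pose two problems at once. They may be too large to read in full, and whatever is computed from them must not expose any one person. The second requirement is formalized by differential privacy~\cite{DMNS}. Call two datasets \emph{neighbors} if one is obtained from the other by adding a point.

\begin{definition}
An algorithm $\cA$ is $(\eps,\delta)$-\emph{differentially private} (DP) if $\Pr[\cA(D)\in E]\le e^{\eps}\Pr[\cA(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. We write $\eps$-DP for $(\eps,0)$-DP.
\end{definition}

For clustering, Blocki, Grigorescu and Mukherjee~\cite{BGM} address both problems by running a private approximation algorithm on a random sample. Their main result is that the centers found in this way are private and are accurate on the whole dataset. This note gives a simpler, self-contained proof of that result.\footnote{The result is announced in Section~1.1 of~\cite{BGM} and formalized there as Theorem~1 and Lemmas~1, 4, 7 and~10. Theorems~3, 5, 7 and~8 apply it to particular algorithms. We use the numbering of the arXiv version. The separate result on group privacy is not treated here.}

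\subsection{Contributions}

Let $(V,\dist)$ be a metric space of diameter at most $M$. In the \emph{metric case} $V$ has $n$ points, and in the \emph{Euclidean case} $V$ is a closed ball in $\R^d$. A dataset is a finite multiset in $V$, and a clustering is a nonempty set of at most $k$ points of $V$. Take $p=1$ for $k$-median and $p=2$ for $k$-means. For a dataset $U$ and any nonempty set $C\subseteq V$, put
\[
\cost(U,C)=\sum_{x\in U}\dist(x,C)^p,\qquad \avg(U,C)=\frac{\cost(U,C)}{|U|},
\]
where $\dist(x,C)=\inf_{c\in C}\dist(x,c)$. For $\alpha\ge1$ and $\gamma\ge0$, an \emph{$(\alpha,\gamma)$-approximation algorithm with failure probability $\theta_0$} takes a dataset $U$ and, with probability at least $1-\theta_0$, returns a clustering $C^*$ such that
\[
\cost(U,C^*)\le\alpha\,\cost(U,C)+\gamma\quad\text{for every clustering }C.
\]
We write $\opt$ for the least average cost of a clustering of the input $D$.

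\medskip\noindent{\bfseries Private sublinear clustering.}
We show that such an algorithm, run on a sample of size $s$, has average cost at most $\alpha\,\opt+\gamma/s+\eta$ on $D$, except with probability $\theta+\theta_0$. For $\eta\le M^p$, the following sample sizes suffice (Theorem~\ref{thm:main}).
\begin{enumerate}
\item In the metric case, $s=O\bigl(M^{2p}\eta^{-2}\,(k\ln n+\alpha\ln(2/\theta))\bigr)$.
\item In the Euclidean case, $s=O\bigl(M^{2p}\eta^{-2}\,(kd\ln(2\sqrt d\,M^p/\eta)+\alpha\ln(2/\theta))\bigr)$.
\end{enumerate}
The hidden constants are absolute. In~\cite{BGM} the error term is $\gamma$ rather than $\gamma/s$. Moreover, privacy is proved there for one sampling scheme and accuracy for another, while our accuracy proof covers both schemes. Section~\ref{sec:compare} recovers the bounds of~\cite{BGM} and shows that the constant in them has to depend on $\alpha$.

\medskip\noindent{\bfseries What is simpler.}
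The analysis in~\cite{BGM} sorts clusterings into good and bad ones, applies an upper and a lower tail bound with an auxiliary relative error, and removes that parameter by a case distinction on $\opt$. The shortest other proof we know is the textbook one, by Hoeffding's inequality and a union bound over a net (see~\cite{MOP} and~\cite[Chapter~4]{SB}). Used directly, it gives $\alpha^2$ in place of $\alpha$ and needs a sample of fixed size. Removing these two defects leads back to multiplicative Chernoff bounds.

Both routes first establish concentration and then compare costs. We omit the first step. Markov's inequality, applied to $z^{\cost(S,C)}$ for the sample $S$, gives a linear inequality in which the sample cost has coefficient $\ln z$. We use base $z$ for the optimum and base $1/z$ for the output. The coefficients are then opposite, so the guarantee of the algorithm eliminates both sample costs at once. There is no need for Hoeffding's lemma, a second-order estimate of $\ln$ or $\exp$, or a case distinction on $\opt$. In the Euclidean case we enlarge each center to its grid cell instead of moving it to a net point. This can only lower its cost, so there is no rounding error to track on the sample.

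\subsection{Related Work}

Clustering a uniform sample was analyzed by Mishra, Oblinger and Pitt~\cite{MOP}, Czumaj and Sohler~\cite{CS}, and Ben-David~\cite{BD}. The proof in~\cite{BGM} adapts that of~\cite{CS}. Heavier tools give dimension-free Euclidean bounds~\cite{BLST} and, for balanced inputs, purely multiplicative guarantees~\cite{HJL}.

Our ingredients are classical, and the contribution is the shortcut through them. Lemma~\ref{lem:markov} is the opening step of the usual proof of the Chernoff bound, as presented for instance by Young~\cite{Young}. The closest idea we know is due to Catoni~\cite[Chapter~1]{Catoni}. He works with exponential moments of either sign, and observes that leaving them unapproximated simplifies learning bounds. Enlarging centers to cells is an instance of bracketing~\cite[Section~2.4]{VW}.

The privacy bound in Theorem~\ref{thm:privacy} is known~\cite{LQS,BBG}. The proof we include adapts an argument from Ullman's course notes~\cite{Ullman}.

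\section{Private Approximate Clustering in Sublinear Time}

We recall the sampling algorithm, prove its privacy (Theorem~\ref{thm:privacy}) and its accuracy (Theorem~\ref{thm:main}), and then apply it to known private algorithms.

\begin{remark}
Keeping Euclidean centers in a ball $V\supseteq D$ loses nothing. Projecting them onto $V$ increases no distance to a data point, and it preserves privacy when $V$ is public. The analysis in~\cite{BGM} assumes instead that $D$ has diameter $M$ and that each data point is within distance $M$ of the output. In that setting, take for $V$ the ball of radius $2M$ around a data point. Projection then changes no cost, so it need not be carried out, and only constants are affected.
\end{remark}

\subsection{The Sampling Algorithm $\cA'$}

The following is the algorithm of~\cite{BGM}. The rate $\xi\in(0,1]$ is fixed independently of the data.

\begin{center}
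\fbox{\parbox{0.85\textwidth}{
\textbf{Algorithm $\cA'$}, on input $D$.
\begin{enumerate}
\item Form $S$ by keeping each point of $D$ independently with probability $\xi$.
\item Return $C^*=\cA(S)$.
\end{enumerate}}}
\end{center}

We call $s=\xi|D|$ the \emph{sample size}. The gaps between kept indices are geometric, so $S$ can be drawn without scanning $D$. If $\cA$ runs in time $T(\cdot)$, the second step takes time $T(|S|)$. Lemma~\ref{lem:markov} below, with $f\equiv1$ and $z=e$, gives $|S|\le es$ except with probability $e^{-s}$.

\subsection{Privacy of $\cA'$}

\begin{theorem}\label{thm:privacy}
If $\cA$ is $(\eps,\delta)$-DP, then $\cA'$ is $(\eps',\delta')$-DP with $\eps'=\ln(1+\xi(e^\eps-1))$ and $\delta'=\xi\delta$. The same holds if datasets that differ by replacing a point also count as neighbors.
\end{theorem}

\begin{proof}
Write two neighbors, in either order, as $D_0\cup U$ and $D_0\cup U'$ with $|U|,|U'|\le1$. Let $S_0$ be the sample from $D_0$, and fix an event $E$. Let $a,b,b'$ be the probabilities of $E$ when $\cA$ is run on $S_0$, $S_0\cup U$ and $S_0\cup U'$. Under $\cA'$, the two neighbors give $E$ the probabilities $P=(1-\xi)a+\xi b$ and $P'=(1-\xi)a+\xi b'$.

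Put $t=\min\{a,b'\}\le P'$. The privacy of $\cA$, averaged over $S_0$, gives $b\le e^\eps t+\delta$. Hence
\[
P-P'=\xi(b-b')\le\xi(b-t)\le\xi(e^\eps-1)P'+\xi\delta.\qedhere
\]
\end{proof}

The parameters in~\cite[Theorem~1]{BGM} are maxima that include these values, so that theorem follows.

\subsection{Private $k$-median and $k$-means Clustering in Metric and Euclidean Space}

Every clustering has average cost at most $M^p$, so we may assume $\eta\le M^p$.

\begin{theorem}[Accuracy of $\cA'$]\label{thm:main}
Let $\cA$ be an $(\alpha,\gamma)$-approximation algorithm with failure probability $\theta_0$, and let $0<\theta<1$ and $0<\eta\le M^p$. Put $m=n$ in the metric case and $m=\lceil 2p\sqrt d\,M^p/\eta\rceil^d$ in the Euclidean case. Let $S$ be either the sample of $\cA'$ with $s=\xi|D|$, or $s$ independent uniform draws from $D$. If
\begin{equation}\label{eq:s}
s\ \ge\ \frac{16M^{2p}}{\eta^2}\Bigl(k\ln m+(\alpha+1)\ln\frac2\theta\Bigr),
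\end{equation}
then with probability at least $1-\theta-\theta_0$ the clustering $C^*=\cA(S)$ satisfies
\[
\avg(D,C^*)\le\alpha\,\opt+\frac{\gamma}{s}+\eta.
\]
\end{theorem}

We need one fact about the sample.

\begin{lemma}\label{lem:markov}
Let $f:D\to[0,1]$ have average $\bar f$, and put $f(S)=\sum_{x\in S}f(x)$. For all $z>0$ and $\tau>0$, except with probability at most $\tau$,
\[
f(S)\ln z\le(z-1)s\bar f+\ln(1/\tau).
\]
\end{lemma}

\begin{proof}
By convexity, $z^t\le1+(z-1)t$ for $t\in[0,1]$. By independence, $\E\,z^{f(S)}$ is therefore at most
\[
\prod_{x\in D}\bigl(1+\xi(z-1)f(x)\bigr)\qquad\text{or}\qquad\bigl(1+(z-1)\bar f\bigr)^s,
\]
according to the sampling scheme. Since $1+u\le e^u$, both are at most $e^{(z-1)s\bar f}$. Apply Markov's inequality and take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing distances by $M$, and $\gamma$ and $\eta$ by $M^p$, we may assume $M=1$. Put $\lambda=\eta/4$ and $z=1+\lambda$, so that $1/z-1=-\lambda/z$.

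Partition $V$ into at most $m$ nonempty cells of diameter at most $\eta/(2p)$. In the metric case use single points. In the Euclidean case, cut a unit cube containing $V$ into $m$ equal subcubes and intersect them with $V$. Let $\cQ$ be the family of unions of $k$ cells, with repetitions allowed, so that $|\cQ|\le m^k$. Let $Q^*\in\cQ$ be the union of the cells that meet $C^*$. Since $t\mapsto t^p$ is $p$-Lipschitz on $[0,1]$, every $x\in V$ satisfies
\begin{equation}\label{eq:cell}
\dist(x,Q^*)^p\le\dist(x,C^*)^p\le\dist(x,Q^*)^p+\eta/2.
\end{equation}

Fix an optimal clustering $O$ of $D$. Apply Lemma~\ref{lem:markov} to $\dist(\cdot,O)^p$ with base $z$ and $\tau=\theta/2$, and to each $\dist(\cdot,Q)^p$ with base $1/z$ and $\tau=\theta/(2m^k)$. With probability at least $1-\theta-\theta_0$, the algorithm $\cA$ succeeds and
\begin{align}
\cost(S,O)\ln z&\le\lambda s\,\opt+\ln(2/\theta),\label{eq:O}\\
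-\cost(S,Q)\ln z&\le-\lambda s\,\avg(D,Q)/z+\ln(2m^k/\theta)\qquad\text{for all }Q\in\cQ.\label{eq:Q}
\end{align}
Add $\alpha$ times~\eqref{eq:O} to~\eqref{eq:Q} for $Q=Q^*$. By~\eqref{eq:s}, the logarithmic terms on the right sum to at most $\lambda^2s$, so
\[
\bigl(\alpha\,\cost(S,O)-\cost(S,Q^*)\bigr)\ln z\ \le\ \lambda s\bigl(\alpha\,\opt-\avg(D,Q^*)/z+\lambda\bigr).
\]
We have $\cost(S,Q^*)\le\cost(S,C^*)\le\alpha\,\cost(S,O)+\gamma$, so the left side is at least $-\gamma\ln z\ge-\gamma\lambda$. Thus
\[
\avg(D,Q^*)/z\le\alpha\,\opt+\gamma/s+\lambda.
\]
Dividing a number in $[0,1]$ by $z$ lowers it by at most $\lambda$. Hence $\avg(D,Q^*)\le\alpha\,\opt+\gamma/s+\eta/2$, and~\eqref{eq:cell} completes the proof.
\end{proof}

\subsection{Applications to Known Private Algorithms}

The main result is now proved. For its applications, \cite{BGM} uses the following algorithms. Parts (b) and (c) are stated in the form quoted there.

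\begin{theorem}[\cite{GLMRT,BDLMZ,GKM}]\label{thm:boxes}
For $0<\eps=O(1)$, the following private approximation algorithms exist.
\begin{enumerate}
\item[(a)] \cite[Theorem~4.4]{GLMRT} For metric $k$-median on subsets of $V$, an $\eps$-DP algorithm with $\alpha=6$, $\gamma=O(Mk^2(\log n)^2/\eps)$ and $\theta_0=O(1/\poly(n))$.
\item[(b)] \cite{BDLMZ} For metric $k$-means on subsets of $V$, an $\eps$-DP algorithm with $\alpha=30$, $\gamma=O(M^2k^4(\log n)^2/\eps)$ and $\theta_0=0.01$.
\item[(c)] \cite{GKM} Suppose that Euclidean $k$-median (or $k$-means) has a polynomial-time $w$-approximation, and fix $\beta\in(0,1)$. For $N$ points in the unit ball, an $\eps$-DP and an $(\eps,\delta)$-DP algorithm with $\alpha=w(1+\beta)$, $\theta_0=0.01$, running time $k^{O_\beta(1)}\poly(Nd)$, and respective additive errors
\[
O_{w,\beta}\Bigl(\frac{kd+k^{O_\beta(1)}}{\eps}\polylog N\Bigr),\qquad
O_{w,\beta}\Bigl(\frac{k\sqrt d}{\eps}\polylog\frac k\delta+\frac{k^{O_\beta(1)}}{\eps}\polylog N\Bigr).
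\]
\end{enumerate}
\end{theorem}

In each case $\alpha$ is a constant, and in (c) we may evaluate $\gamma$ at $N=|D|\ge|S|$. Theorems~\ref{thm:privacy} and~\ref{thm:main} give the following.

\begin{corollary}[Accuracy of $\cA'$ for pure and approximate DP]
With any algorithm of Theorem~\ref{thm:boxes} as $\cA$, the algorithm $\cA'$ is $(\eps',\delta')$-DP. A sample size of $s=O\bigl(M^{2p}\eta^{-2}(k\ln m+\ln(2/\theta))\bigr)$ gives $\avg(D,C^*)\le\alpha\,\opt+\gamma/s+\eta$ with probability at least $1-\theta-\theta_0$.
\end{corollary}

Theorems~3, 5, 7 and~8 of~\cite{BGM} have $\gamma$ in place of $\gamma/s$ and omit $\theta_0$. That version holds as well. Each $\gamma$ above is at least $M^p$ after adjusting its constant, so the bound with $\gamma$ is true even when $\cA$ fails.

\section{Comparison with the Original Bounds}\label{sec:compare}

Nothing in this section is needed for the proofs above. Lemmas~1, 4, 7 and~10 of~\cite{BGM} take $\theta_0=0$ and assert average cost at most $\alpha\,\opt+\gamma+\eta$ when
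\begin{equation}\label{eq:old}
s\ge c\cdot\max\Bigl\{\frac{M^p\alpha(1+\alpha)\ln(1/\theta)}{\eta},\ \frac{M^{2p}}{\eta^2}\bigl(\ln(1/\theta)+K\bigr)\Bigr\}.
\end{equation}
Here $K=k\ln n$ in the metric case and $K=kd\ln(\sqrt d\,M/(2\eta))$ in the Euclidean case. As usual, we read each logarithm as being at least $1$.

In both metric problems and in Euclidean $k$-median, $k\ln m=O(K)$. So the second term of~\eqref{eq:old} implies~\eqref{eq:s} with $c=O(\alpha)$, and the factor $\alpha$ is needed only on $\ln(1/\theta)$. Since $s\ge1$, our conclusion implies theirs. If $\gamma$ is instead read as an error in the average cost of $s$ draws, as in the proofs of~\cite{BGM}, then the total error is $\gamma s$ and Theorem~\ref{thm:main} gives exactly $\alpha\,\opt+\gamma+\eta$.

\medskip\noindent{\bfseries Euclidean $k$-means.}
Here our logarithm contains the scale-invariant ratio $M^2/\eta$ rather than $M/\eta$. We still have $k\ln m=O(K)$ for bounded $M$, which includes the unit ball of Theorem~\ref{thm:boxes}(c). As printed, Lemma~10 and Theorems~7 and~8 of~\cite{BGM} bound $\avg(S,C^*)$ rather than $\avg(D,C^*)$. That statement holds for every $M$, even with $m=1$ in~\eqref{eq:s}.

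To see this, keep the notation of the main proof and apply Lemma~\ref{lem:markov} to $f\equiv1$ with base $1/z$. Except with probability $\theta/2$,
\[
-|S|\ln z\le-\lambda s/z+\ln(2/\theta)<0.
\]
In particular $S$ is nonempty. Multiplying by $\avg(S,C^*)\in[0,1]$ gives
\[
-\cost(S,C^*)\ln z\le-\lambda s\,\avg(S,C^*)/z+\ln(2/\theta).
\]
Using this in place of~\eqref{eq:Q} yields $\avg(S,C^*)\le\alpha\,\opt+\gamma/s+\eta/2$.

\medskip\noindent{\bfseries Dependence on $\alpha$.}
Case~2 in the proof of~\cite[Lemma~1]{BGM} drops a factor $\opt/\eta\ge1$ from the first term of~\eqref{eq:old}. This is harmless for constant $\alpha$. In general, however, the term of order $\alpha/\eta^2$ in~\eqref{eq:s} is needed.

\begin{proposition}
Let $M=k=1$ and $n=2$. For each integer $\alpha\ge2$ and $\eta=\alpha^{-2}$, there are a dataset $D$ and an $(\alpha,0)$-approximation algorithm $\cA$ with the following property. If $S$ consists of $s$ uniform draws, where $s/\alpha\to\infty$ and $s=o(\alpha/\eta^2)$ as $\alpha\to\infty$, then $\Pr[\avg(D,\cA(S))>\alpha\,\opt+\eta]\to1/2$.
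\end{proposition}

\begin{proof}
Let $V=\{u,v\}$, and place a fraction $q=(1-2\eta)/(\alpha+1)$ of $D$ at $v$. Then $\opt=q$, while the center $v$ has average cost $1-q=\alpha q+2\eta$. Let $\cA$ return $v$ if at least a fraction $1/(\alpha+1)$ of its input is at $v$, and $u$ otherwise. In the first case $v$ costs at most $\alpha$ times as much as $u$, and in the second case $u$ is optimal. So $\cA$ is an $(\alpha,0)$-approximation.

The number of draws at $v$ is binomial, with standard deviation $\Theta(\sqrt{s/\alpha})\to\infty$. The threshold $s/(\alpha+1)$ exceeds its mean by $2\eta s/(\alpha+1)=o(\sqrt{s/\alpha})$. By the central limit theorem, $\cA$ returns $v$ with probability tending to $1/2$.
\end{proof}

With $\theta=1/4$ and an absolute constant $c$, the bound~\eqref{eq:old} would allow $s=\Theta(\alpha^4)$ in this example, whereas $\alpha/\eta^2=\alpha^5$. Hence $c$ must depend on $\alpha$.

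\end{document}
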